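\documentclass[12pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,booktabs}
\usepackage{parskip,natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\MI}{\mathbb I}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\cA}{\mathcal A}

\title{\bfseries Federated Community Detection in Bipartite Networks\\ with Optimal Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
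The rows of an $n\times m$ matrix, drawn from a bipartite stochastic block model with density $\theta$, are stored on $K$ servers. A center must recover the communities on both sides. Wang (2026) obtains exact recovery when $\min\{n,m\}\theta^2\gtrsim\log n$, using a representative reference server and $O(\log n)$ rounds of $O(n+Km)$ real numbers each. We give a five-round protocol that works for every partition of the rows, exchanges $O(n+Km)$ bits in total, and is exact down to the Chernoff threshold of the centralized problem, where $\min\{n,m\}\theta\asymp\log(n+m)$.

We then determine how many bits exact recovery requires. Consider a sparse network above the threshold, with random labels, $n\lesssim m$, and servers of equal size. Let $\lambda$ be the Chernoff information that one server has about one column. For every $K$, the optimal cost over all interactive protocols has order $m\log m\,\log(2/\lambda)$ if $\lambda\le1$, and order $m+\lambda^{-3/2}e^{-\lambda}m\log m$ if $\lambda>1$. A phase transition occurs at $\lambda=\log\log m-\frac32\log\log\log m$. Above it, the total communication is asymptotically the entropy of the labels. Below it, every protocol needs a superlinear number of bits.
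\end{abstract}

\section{Introduction}
Community detection looks for the hidden groups that govern the edges of a network. A bipartite network has groups on both sides, and its standard description is the bipartite stochastic block model (SBM) \citep{rohe}. When the adjacency matrix is held in one place, the problem is well understood. Spectral clustering is consistent \citep{za19} and recovers every label when the degrees are large enough \citep{qing}. A likelihood refinement attains the optimal error exponent, which is a Chernoff information \citep{za20}, as in the unipartite model \citep{as15,gao}. Networks with one side much larger than the other are treated by \citet{nst} and \citet{bt}.

Less is known when the matrix is distributed. \citet{fathi}, \citet{wu} and \citet{deng} develop distributed algorithms for unipartite block models, and \citet{cswz} give communication bounds for clustering worst-case graphs. Communication limits are also known for several related statistical tasks. These include the CEO problem, where many agents describe noisy copies of one source without interaction \citep{ceo}, as well as mean estimation \citep{bgmnw} and testing the bias of a coin \citep{kj}. We are not aware of matching upper and lower bounds on the communication needed for exact recovery in a block model.

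\subsection{Communication in Federated Bipartite Networks}
The closest work is \citet{wang}, whose setting we adopt. Each of $K$ servers holds some rows of an $n\times m$ adjacency matrix, and all servers share the columns. The edge probabilities have order at most $\theta$. Theorem~3 of that paper analyzes a federated power iteration, Sequential BiFLICKER. It assumes that $m$ is at most polynomial in $n$, that the block matrix has full rank, and that the singular values of one reference server calibrate the global ones. If $\min\{n,m\}\theta/\log n$ is large, the misclustering rate is $O\{(n+m)/(nm\theta)\}$. Exact recovery is proved when $\min\{n,m\}\theta^2/\log n$ is large, which for $n=m$ means degrees of order $\sqrt{n\log n}$. The method takes order $\log n$ iterations, each of which moves $O(n+Km)$ real numbers.

Two questions remain. Can a federated method be exact at the centralized threshold, where the degrees have order $\log n$? If so, how much communication is necessary?

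\subsection{Our Contribution and Organization}
We answer both questions, with new protocols in place of the power iteration.
\begin{itemize}
\item We give a five-round protocol that recovers both labelings exactly above the Chernoff threshold (Theorem~\ref{thm:any}). It allows any partition of the rows and any aspect ratio, and it needs no reference server and no rank condition. Its total number of bits is at most of the order of the number of reals in one BiFLICKER iteration. In particular, the hypotheses under which \citet{wang} proves a vanishing error rate already allow zero error (Corollary~\ref{cor:wang}).

\item We determine the optimal number of bits, up to a constant factor, for every number of equal-sized servers (Theorem~\ref{thm:main}). This is our main result. The lower bound allows unlimited interaction, unlimited computation and known parameters. The upper bound is attained in polynomial time with the block matrix unknown.

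\item We locate the number of servers at which linear communication stops being possible (Corollary~\ref{cor:phase}). With fewer servers, the optimal cost is asymptotically the length of the answer. With logarithmic degrees and polynomially many servers, it has the same order as uploading the whole network.
\end{itemize}

Section~\ref{sec:blocks} describes the model and the basic operations, and Section~\ref{sec:alg} assembles them into two protocols. Section~\ref{sec:theory} states the guarantees. The proofs are in the Supplementary Material.

\section{Federated Learning of Labels}\label{sec:blocks}

\subsection{Model and Communication Cost}
Let $z_1\in[L_1]^n$ and $z_2\in[L_2]^m$ be the row and column labels, with $L_1,L_2\ge2$, and put $N=n+m$. Given the labels, the entries $B(i,j)\sim\mathrm{Bernoulli}(G(z_1(i),z_2(j)))$ are independent. The entries of $G$ have order $\theta$, in the sense of Assumption~\ref{as:model} below, which also defines the constant $\rho$. The rows are partitioned into known nonempty sets $\cL_1,\dots,\cL_K$, and server $k$ holds the rows $B_k$ indexed by $\cL_k$.

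All parties share random coins. At each step the center, using the coins and the bits it has seen, sends a bit to one server, requests a bit from one server, or stops and outputs $(\hat z_1,\hat z_2)$. The answer of server $k$ depends on $B_k$, the coins, and the history $\Pi_k$ of its own link. The \emph{cost} is the number of bits on all links in both directions. Thus a broadcast is charged $K$ times, as in \citet{wang}. A \emph{round} consists of at most one message to each server and one reply. Recovery is \emph{exact} if $\hat z_1=z_1$ and $\hat z_2=z_2$ up to separate renamings of the communities.

The protocols use five tuning constants, fixed in the following order: $A$ large, $\xi$ small, $\delta$ small, $d_0$ large, and $\mu_0$ large.

\subsection{Classification from Rounded Counts}
Let $R$ be a set of rows with estimated labels, and let $\hat G$ estimate $G$. Let $r_a$ be the number of rows of $R$ labeled $a$, and let $X_a(j)$ be the number of edges between these rows and column $j$. To \emph{classify column $j$ from $R$} is to maximize over $b$ the score
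\begin{equation}\label{eq:score}
S_b(j)=\sum_{a=1}^{L_1}\Big[X_a(j)\log\hat G(a,b)+\{r_a-X_a(j)\}\log\{1-\hat G(a,b)\}\Big].
\end{equation}
A row is classified from a labeled set of columns in the same way.

The center does not need the exact counts. To \emph{gather $(R,J)$}, where $J$ is a set of columns, each server $k$ that meets $R$ computes its share of $X_a(j)$ for all $a$ and all $j\in J$. It divides these numbers by $h_k=\lceil\delta\theta|R\cap\cL_k|\rceil$ and sends the integer parts. The center then knows each $X_a(j)$ to within $\sum_k(h_k-1)\le\delta\theta|R|$.

A vector of nonnegative integers is sent as its sum followed by its rank among the vectors with that sum \citep{cover}. A set is sent as its indicator vector. Likewise, a labeling may be sent \emph{by rank}, that is, as its class sizes followed by its rank among the labelings with those sizes.

\subsection{A Spectral Seed}
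The only spectral computation is on an $s\times s$ block of $B$, where
\[
s=\big\lceil d_0/\theta+\sqrt{\log N}\,\big\rceil .
\]
The procedure \textsc{Seed} sets to zero every row and column of the block whose sum exceeds $4s\theta$, and computes a best approximation $\hat\Omega$ of rank at most $L_1$. It labels the rows and the columns of $\hat\Omega$ by constant-factor approximate $k$-means \citep{kanungo}, with $L_1$ and $L_2$ centers. Finally, $\hat G(a,b)$ is the average of $\hat\Omega$ over the estimated block $(a,b)$, rounded to a multiple of $\delta\theta/2$ and clipped to $[\rho\theta,\min\{\theta,1-\rho\}]$. Hence $\hat G$ takes $O(1)$ bits.

\subsection{Sending Labels to a Party That Nearly Knows Them}\label{sec:transfer}
The procedure \textsc{Transfer} is an interactive form of the code of \citet{sw}; see also \citet{br}. The sender holds $y\in[L_2]^m$. The receiver holds at most $N^{C_1}$ product distributions $Q=\bigotimes_jQ_j$, which are its candidate predictions of $y$. The constant $C_1$ is specified in Lemma~\ref{lem:transfer}.

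Let $\ell$ start at the largest power of two not exceeding $\log^3N$. Cut $[m]$ into consecutive blocks of length $\ell$, the last possibly shorter. For each block, the sender sends a fresh random $\mathbb F_2$-linear hash of length $\lceil(2C_1+4)\log_2N\rceil$. The receiver looks for a string with that hash among those having probability at least $N^{-C_1}$ under one of its distributions. If every block has a match, it accepts the matches. Otherwise $\ell$ is halved and the step is repeated, with failure declared after $\ell=1$.

We use two lists of distributions. In both, $\eta$ ranges over the powers of two in $[1/N,1/2]$. A receiver that holds a labeling $y'$ uses
\begin{equation}\label{eq:list1}
Q_j(b)=(1-\eta)\mathbf 1\{b=y'(j)\}+\eta/L_2 .
\end{equation}
A server that has labeled its rows, and whose $j$th column is $x$, uses
\begin{equation}\label{eq:list2}
Q_j(b)=(1-\eta)\frac{P^\circ_b(x)}{\sum_{b'}P^\circ_{b'}(x)}+\frac{\eta}{L_2}.
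\end{equation}
Here $P_b^\circ(x)$ is the likelihood of the column label $b$ under a block matrix $G^\circ$, which ranges over all matrices with entries in $(0,1)\cap N^{-5}\mathbb Z$.

\section{Federated Community Detection}\label{sec:alg}
Algorithm~\ref{alg:count} follows the familiar plan of a spectral start and a likelihood refinement on fresh data \citep{as15,crv,za20}. Its cost is low because the seed is small, the counts are rounded, and each node is classified from only $O(\log N)$ edges on average.

\begin{algorithm}[!ht]
\small
\caption{Seed and count (any partition)}\label{alg:count}
\begin{algorithmic}
\Require Blocks $B_k$; $L_1,L_2$; density scale $\theta$.
\Ensure Labelings $\hat z_1,\hat z_2$ at the center.
\State Set $m_1=\min\{m-s,\lceil A\theta^{-1}\log N\rceil\}$ and $\beta=\min\{1,A\log N/(n\theta)\}$.
\State Draw uniformly a set $R_0$ of $s$ rows, and disjoint sets $J_0,J_1$ of $s$ and $m_1$ columns.
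\State \textbf{1.} [Servers] Send the local part of $B(R_0,J_0)$, and the set of \emph{active} columns, namely those of $J_1$ that contain a local edge. [Center] Run \textsc{Seed} on $B(R_0,J_0)$.
\State \textbf{2.} [Center] Send the labels of $R_0$ to their owners. Gather $(R_0,J_1)$ and classify $J_1$ from $R_0$.
\State \textbf{3.} [Center] Send each server $\hat G$, the labels of its active columns, and the class sizes in $J_1$ rounded to multiples of $\delta m_1$. [Servers] Classify the rows outside $R_0$ from $J_1$ and return their labels $\hat z_1$.
\State \textbf{4.} [Center] For each $a$, let $n_a'$ be the number of rows just labeled $a$. Take $\lceil\beta n'_a\rceil$ of them from the $\lceil\beta K\rceil$ servers that hold the most, breaking ties by index. Tell the owners, and call the union $R_1$. Gather $(R_1,[m])$ and classify all columns from $R_1$ to get $\hat z_2$.
\State \textbf{5.} Repeat round 3 for the rows of $R_0$, using the labels $\hat z_2$ on $J_1$.
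\end{algorithmic}
\end{algorithm}

Much less communication suffices when the local column degree scale
\[
\mu=n\theta/K
\]
is large. A server can then label its own rows exactly and can predict most column labels. Algorithm~\ref{alg:verify} uses these predictions to send a tentative labeling to the servers cheaply. A server objects to a label only when its data contradict it strongly, which is much rarer than an error in its own prediction. The scheme is in the spirit of the confirmation phase of \citet{yi}.

\begin{algorithm}[!ht]
\small
\caption{Vote and verify (equal-sized servers, $\mu\ge\mu_0$)}\label{alg:verify}
\begin{algorithmic}
\Require Blocks $B_k$; $L_1,L_2$; density scale $\theta$.
\Ensure Labelings $\hat z_1,\hat z_2$ at the center.
\State Set $K'=\min\{K,\lceil A\log N/\mu\rceil\}$ and $q=\min\{10,K'\}$.
\State \textbf{1.} [Server 1] Run \textsc{Seed} on uniformly drawn sets $R_0\subset\cL_1$ and $J_0\subset[m]$ of size $s$. [Center] Relay $\hat G$ and the labels of $J_0$ to all servers.
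\State \textbf{2.} [Servers] Classify the local rows from $J_0$, and split them by index into two halves. From each half, classify the columns outside $J_0$; from those columns, classify the rows of the other half. Send the final row labels $\hat z_1$ by rank.
\State \textbf{3.} [Servers $k\le q$] Classify all columns from $\cL_k$ to get $y_k$. Server 1 sends $y_1$ by rank. The others \textsc{Transfer} $y_k$ to the center, which uses \eqref{eq:list1} with $y'=y_1$. [Center] Let $\tilde z$ be the coordinatewise plurality of $y_1,\dots,y_q$.
\State \textbf{4.} [Center] \textsc{Transfer} $\tilde z$ to each server $k\le K'$, which uses \eqref{eq:list2}.
\State \textbf{5.} [Servers $k\le K'$] Compute \eqref{eq:score} from $\cL_k$. Send the set of \emph{alarms}, namely the columns $j$ with $\max_bS_b(j)-S_{\tilde z(j)}(j)\ge\xi\mu$.
\State \textbf{6.} [Center] Let $W$ be the set of columns with at least $\xi K'$ alarms, and let $R=\bigcup_{k\le K'}\cL_k$. Send $W$ to the servers $k\le K'$. Gather $(R,W)$ and classify $W$ from $R$ to get $\hat z_2$ on $W$. Elsewhere set $\hat z_2=\tilde z$.
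\end{algorithmic}
\end{algorithm}

\begin{remark}
Neither protocol knows $G$, and $\theta$ is needed only up to a constant factor. Both run in polynomial time, although the exponent in \textsc{Transfer} is large. Round 1 of Algorithm~\ref{alg:count} uploads $s^2=o(nm)$ raw entries. As in \citet{wang}, no formal privacy guarantee is claimed.
\end{remark}

\section{Theoretical Guarantee}\label{sec:theory}
Section~\ref{sec:any} treats arbitrary partitions, and Section~\ref{sec:opt} gives the optimal cost. All limits are as $N\to\infty$, and ``with high probability'' means with probability tending to one. The quantities $G$, $\theta$ and $K$ may vary with $N$, while $\rho$, $\varepsilon$ and $\alpha$ are fixed.

\subsection{Exact Recovery for Arbitrary Partitions}\label{sec:any}
\begin{assumption}[Block model]\label{as:model}
For some $\rho\in(0,1)$ and $\theta\in(0,1]$:
\begin{enumerate}
\item[(i)] each community contains at least a fraction $\rho$ of its side;
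\item[(ii)] $\rho\theta\le G(a,b)\le\min\{\theta,1-\rho\}$ for all $a,b$;
\item[(iii)] any two rows of $G$ differ by at least $\rho\theta$ in some entry, and so do any two columns.
\end{enumerate}
\end{assumption}

Suppose that a column is observed on $r_a$ rows of community $a$, for each $a$. The Chernoff information between the column labels $b$ and $b'$ is
\begin{equation}\label{eq:chernoff}
I(b,b';r)=\max_{0\le\tau\le1}\Big(-\sum_ar_a\log\big[G_{ab}^{1-\tau}G_{ab'}^{\tau}+(1-G_{ab})^{1-\tau}(1-G_{ab'})^{\tau}\big]\Big),
\end{equation}
where $G_{ab}=G(a,b)$. Let $I_2$ be its minimum over $b\ne b'$ when $r$ lists the sizes of the row communities. Define $I_1$ in the same way with rows and columns exchanged.

\begin{assumption}[Chernoff threshold]\label{as:thr}
For some $\varepsilon\in(0,1)$, $I_1\ge(1+\varepsilon)\log n$ and $I_2\ge(1+\varepsilon)\log m$.
\end{assumption}

This is the bipartite form of the Chernoff--Hellinger condition, which marks the limit of exact recovery from pooled data when the degrees are logarithmic \citep{as15,za20}.

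\begin{theorem}[Exact recovery in five rounds]\label{thm:any}
Suppose that Assumptions~\ref{as:model} and~\ref{as:thr} hold. For every $K\le n$ and every partition of the rows, with high probability, Algorithm~\ref{alg:count} recovers both labelings exactly at a cost of
\[
O\Big(\min\Big\{n+Km,\ \ N+N\log N\,\log\Big(1+\frac K{n\theta}\Big)\Big\}\Big)\ \text{bits}.
\]
\end{theorem}

\begin{corollary}\label{cor:wang}
Suppose that Assumption~\ref{as:model} holds with (ii) weakened to $0\le G(a,b)\le\theta$, and that $\min\{n,m\}\theta/\log N$ is sufficiently large. If the servers first flip each entry independently with probability $\theta/4$, the conclusion of Theorem~\ref{thm:any} holds.
\end{corollary}

The hypotheses of Corollary~\ref{cor:wang} follow from those of the weak-consistency part of Theorem~3 in \citet{wang}. It therefore strengthens both conclusions of that theorem, while removing the reference server and the rank condition.

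\subsection{Optimal Communication}\label{sec:opt}
To compare all protocols, we consider servers that are statistically alike.

\begin{assumption}[Random labels and equal servers]\label{as:bal}
\leavevmode
\begin{enumerate}
\item[(i)] The labels are independent, with law $\pi_1$ on the rows and $\pi_2$ on the columns, and every mass of $\pi_1$ and $\pi_2$ is at least $2\rho$. This replaces Assumption~\ref{as:model}(i), and $I_1,I_2$ are computed from the expected community sizes.
\item[(ii)] The sizes $|\cL_k|$ differ by at most one.
\item[(iii)] $n\le\alpha m$ for a constant $\alpha$, and $\theta\le(\log N)^{-2}$.
\end{enumerate}
\end{assumption}

Let $\mathsf H=nH_2(\pi_1)+mH_2(\pi_2)$ be the entropy of the labels in bits, so that $\mathsf H\asymp m$. Define
\[
\lambda=\frac{I_2}{K},\qquad
\Phi(\lambda)=\begin{cases}\log(2/\lambda),&\lambda\le1,\\ \lambda^{-3/2}e^{-\lambda},&\lambda>1.\end{cases}
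\]

\begin{theorem}[Communication complexity of exact recovery]\label{thm:main}
Suppose that Assumptions~\ref{as:model}--\ref{as:bal} hold, and let $1\le K\le n$. There are constants $c,C>0$, depending only on $\rho,\varepsilon,\alpha$, with the following properties.
\begin{enumerate}
\item[(i)] Run Algorithm~\ref{alg:count} if $\mu<\mu_0$ and Algorithm~\ref{alg:verify} otherwise. With high probability, recovery is exact, takes $O(\log\log N)$ rounds, and costs at most
\[
Cm\{1+\Phi(\lambda)\log m\}\ \text{bits}.
\]
If $\Phi(\lambda)\log m\to0$, the cost is at most $(1+o(1))\mathsf H$ with high probability.
\item[(ii)] Suppose that a protocol, which may depend on $G,\pi_1,\pi_2$, has probability at least $1/2$ of recovering exactly at a cost of at most $M$ bits. Then $M\ge(1-o(1))\mathsf H$ and, for large $N$,
\[
M\ge cm\{1+\Phi(\lambda)\log m\}.
\]
\end{enumerate}
\end{theorem}

The formula has a simple reading. To get all $m$ columns right, the center needs evidence of order $\log m$ about each one, and $\Phi(\lambda)$ is the price in bits of one unit of evidence. For small $\lambda$, a unit is one edge, and locating an edge in a sparse list takes order $\log(2/\lambda)$ bits. For large $\lambda$, telling a server a column label takes order $\lambda^{-1/2}e^{-\lambda}$ bits, after which the absence of an alarm supplies about $\lambda$ units. Solving $\Phi(\lambda)\log m\asymp1$ gives the following consequence.

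\begin{corollary}[Phase transition]\label{cor:phase}
Under Assumptions~\ref{as:model}--\ref{as:bal}, let $M^*$ be the least $M$ for which a protocol as in Theorem~\ref{thm:main}(ii) exists, and put $\lambda_c=\log\log m-\frac32\log\log\log m$. If $\lambda-\lambda_c\to+\infty$, then $M^*/\mathsf H\to1$. If $\lambda-\lambda_c\to-\infty$, then $M^*/\mathsf H\to\infty$.
\end{corollary}

For example, let $n=m$, with two equally likely communities on each side. Let $G$ have diagonal entries $a\log n/n$ and off-diagonal entries $b\log n/n$, where $a,b>0$ and $\kappa_*=(\sqrt a-\sqrt b)^2/2>1$. Then $I_2\sim\kappa_*\log n$, and Theorem~\ref{thm:main} gives the following values.
\begin{center}
\begin{tabular}{ll}
\toprule
Number of servers & Optimal number of bits\\
\midrule
$K\le\kappa\log n/\log\log n$ with $\kappa<\kappa_*$ & $(2+o(1))n$\\
$K\sim\kappa\log n/\log\log n$ with $\kappa>\kappa_*$ & $n(\log n)^{1-\kappa_*/\kappa+o(1)}$\\
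$K\asymp\log n$ & $\Theta(n\log n)$\\
$K\asymp\log^2n$ & $\Theta(n\log n\,\log\log n)$\\
$K\ge n^{\kappa}$ with $\kappa>0$ & $\Theta(n\log^2n)$\\
\bottomrule
\end{tabular}
\end{center}
The last entry is also the cost of uploading every edge.

Our lower bound uses the rectangle property and direct-sum arguments of \citet{bjks} and \citet{bbcr}, with information counted link by link as in \citet{beopv}. Its nearest relative is the distributed data processing inequality of \citet{bgmnw}. That inequality controls a Hellinger distance, which never exceeds one, and its constant grows with a bound on the likelihood ratio. Here we need a divergence of order $\log m$, and the likelihood ratios are not uniformly bounded. Lemma~\ref{lem:key} provides the required Kullback--Leibler inequality by also charging for the information that flows toward the servers.

\clearpage
\section*{Supplementary Material}
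\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{supp.\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHequation}{supp.\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

Section~\ref{sec:prep} analyzes the operations of Section~\ref{sec:blocks}. Section~\ref{sec:pf1} proves Theorem~\ref{thm:any} and Corollary~\ref{cor:wang}. Sections~\ref{sec:pfup} and~\ref{sec:pflow} prove the two parts of Theorem~\ref{thm:main}.

The constants $c,C$ may change from line to line. They depend on $\rho,\varepsilon,\alpha$ but not on the tuning constants; note that $L_1,L_2\le1/\rho$. Constants implied by $O(\cdot)$ may also depend on the tuning constants. We take $N$ sufficiently large throughout. We often use the following consequence of Chebyshev's inequality: a sum of independent $[0,1]$-valued variables with mean at most $T\to\infty$ is at most $2T$ with high probability.

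\section{Preparation}\label{sec:prep}

\subsection{Likelihood Ratios and Classification}
Call a set of rows, or of columns, \emph{mixed} if every community makes up at least a fraction $\rho/4$ of it. For a set $R$ of rows, let $P_b^R$ be the law of $x=B(R,j)$ when $z_2(j)=b$. Let $I_R(b,b')$ be \eqref{eq:chernoff} for the community sizes in $R$, and let $I_R=\min_{b\ne b'}I_R(b,b')$. Everything below also holds with rows and columns exchanged.

Put $\nu=|R|\theta$. By Assumption~\ref{as:model}(ii),
\begin{equation}\label{eq:llr}
\Lambda(x):=\log\frac{P^R_{b'}(x)}{P^R_b(x)}=\sum_{i\in R}\big(\gamma_{z_1(i)}x_i+\gamma'_{z_1(i)}\big),
\qquad|\gamma_a|\le C_0,\quad|\gamma_a'|\le C_0\theta,
\end{equation}
where $\gamma_a=\operatorname{logit}G(a,b')-\operatorname{logit}G(a,b)$ and $C_0$ depends only on $\rho$. Hence, for $x\sim P_b^R$ and every real $t$,
\begin{equation}\label{eq:mgf}
\log\E e^{t\Lambda}\le C_0|t|\nu+\nu e^{C_0|t|}.
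\end{equation}
The coefficient of each $r_a$ in \eqref{eq:chernoff} is at most $C\theta$ in absolute value, so
\begin{equation}\label{eq:lip}
|I(b,b';r)-I(b,b';r')|\le C\theta\|r-r'\|_1 .
\end{equation}

\begin{lemma}\label{lem:tail}
Let $R$ be mixed, $b\ne b'$, $x\sim P_b^R$ and $I=I_R(b,b')$. Let $\tau$ attain the maximum in \eqref{eq:chernoff}.
\begin{enumerate}
\item[(i)] $c\nu\le I\le C\nu$ and $c\le\tau\le1-c$.
\item[(ii)] For fixed weights $0\le w_i\le C$ and every real $t$,
\[
\Prob\Big(\Lambda+\sum_iw_i(x_i+\theta)\ge t\Big)\le\exp\Big(-I-\tau t+C\theta\sum_iw_i\Big).
\]
\item[(iii)] There are $\nu_0\ge2$ and $\sigma\in(0,1/2]$, depending only on $\rho$, such that for $\nu\ge\nu_0$,
\[
\E\min\{1,e^\Lambda\}\ge cI^{-1/2}e^{-I},\qquad
\E\min\{e^{\Lambda},e^{\sigma\Lambda}\}\le CI^{-1/2}e^{-I}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varphi(u)=\log\E e^{u\Lambda}$, so that $\varphi(0)=\varphi(1)=0$ and $\varphi(\tau)=-I$. For $u\in[0,1]$, let $\E_u$ refer to the law tilted by $e^{u\Lambda}$. Under this law the $x_i$ are independent Bernoulli variables with means between $G(z_1(i),b)$ and $G(z_1(i),b')$. Their variances therefore have order $\theta$. Some $a$ has $|\gamma_a|\ge\rho$ by Assumption~\ref{as:model}(iii), and $R$ is mixed. Thus $\varphi''\asymp\nu$ on $[0,1]$, so $-\varphi(u)\asymp u(1-u)\nu$. This proves (i).

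By Markov's inequality, the probability in (ii) is at most $e^{-I-\tau t}\,\E_\tau\exp\{\tau\sum_iw_i(x_i+\theta)\}$. The last expectation is at most $\exp(C\theta\sum_iw_i)$.

For (iii), use $\E h(\Lambda)=e^{-I}\E_\tau[e^{-\tau\Lambda}h(\Lambda)]$. Under $\E_\tau$, $\Lambda$ is a sum of independent bounded terms, with mean $\varphi'(\tau)=0$ and variance of order $I$. By the Berry--Esseen theorem, each unit interval has probability at most $C/\sqrt I$. By the same theorem, an interval $[-C',C']$ has probability at least $1/\sqrt I$, if $C'$ and then $\nu_0$ are large. For $h=\min\{1,e^\Lambda\}$ we have $e^{-\tau\Lambda}h\ge e^{-|\Lambda|}$, which gives the lower bound. For $h=\min\{e^\Lambda,e^{\sigma\Lambda}\}$ and $\sigma\le\tau/2$ we have $e^{-\tau\Lambda}h\le e^{-c|\Lambda|}$. Summing over unit intervals gives the upper bound.
\end{proof}

By Lemma~\ref{lem:tail}(i), $I_1\asymp m\theta$ and $I_2\asymp n\theta$. Assumption~\ref{as:thr} then gives
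\begin{equation}\label{eq:deg}
\min\{n,m\}\theta\ge c\log N,\qquad s\theta=o(\log N),\qquad s=o(\min\{n,m\}).
\end{equation}

Call $\hat G$ \emph{accurate} if each of its entries is within $\delta\theta$ of the entry of $G$. Fix a labeling of $R$ and a column $j$. Let $\cE_{R,j}(t)$ be the event that $S_{b'}(j)-S_{z_2(j)}(j)\ge t$ for some $b'\ne z_2(j)$, some accurate $\hat G$, and some perturbation of the counts $X_a(j)$ by at most $\delta\nu$ and of the sizes $r_a$ by at most $\delta|R|$. This event depends only on $B(R,j)$. It thus covers estimates $\hat G$ and rounding errors that depend on the data.

\begin{lemma}\label{lem:class}
If $R$ is mixed and its fixed labeling has at most $\delta|R|$ errors, then for $t\ge0$,
\[
\Prob(\cE_{R,j}(t))\le L_2e^{-(1-C\delta)I_R-ct},\qquad
\Prob(\cE_{R,j}(-t))\le L_2e^{-(1-C\delta)I_R+t}.
\]
\end{lemma}

\begin{proof}
Replacing $G$ by an accurate $\hat G$ changes $\gamma_a$ by at most $C\delta$ and $\gamma_a'$ by at most $C\delta\theta$. A wrong label on row $i$ changes \eqref{eq:llr} by at most $C(x_i+\theta)$. The perturbations change it by at most $C\delta\nu$. Hence $S_{b'}-S_{z_2(j)}\le\Lambda+\sum_iw_i(x_i+\theta)$, with $w_i=C\delta$ on correctly labeled rows and $w_i=C$ on the others. Since $\theta\sum_iw_i\le C\delta\nu\le C\delta I_R$, Lemma~\ref{lem:tail} and a union bound over $b'$ complete the proof.
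\end{proof}

\subsection{The Seed}
We use the case $r=1$ of Theorem~2.1 in \citet{llv}. Consider a graph on $v$ vertices with independent edges and mean adjacency matrix $(p_{ij})$, and put $d=v\max p_{ij}$. With probability at least $1-1/v$, the following holds for every set of at most $10v/d$ vertices. If the edges meeting the set are deleted and the remaining maximum degree is $d'$, then the new adjacency matrix is within $C(\sqrt d+\sqrt{d'})$ of $(p_{ij})$ in operator norm.

\begin{lemma}\label{lem:seed}
Let $R_0,J_0$ be fixed mixed sets of size $s$. With high probability, after renaming the communities, \textsc{Seed} makes at most $\delta s$ errors on each side and $\hat G$ is accurate.
\end{lemma}

\begin{proof}
The argument is the usual one for low-rank clustering; compare \citet{za19}. Let $\Omega=\E B(R_0,J_0)$. The row sums exceed $4s\theta$ independently, each with probability at most $e^{-s\theta}$. Since $se^{-s\theta}\le1/\theta$, Chebyshev's inequality shows that more than $5/\theta$ rows are deleted with probability at most $s\theta^2e^{-s\theta}\le1/s$. The same holds for the columns. The cited theorem, with $v=2s$ and $d\le2s\theta$, now shows that the trimmed block is within $C\sqrt{s\theta}$ of $\Omega$ with high probability. As $\Omega$ has rank at most $L_1$, it follows that $\|\hat\Omega-\Omega\|\le C\sqrt{s\theta}$, and so $\|\hat\Omega-\Omega\|_F^2\le Cs\theta$.

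Replace each row of $\hat\Omega$ by its $k$-means center to get $\bar\Omega$. Since $\Omega$ has $L_1$ distinct rows, the approximation guarantee gives $\|\bar\Omega-\Omega\|_F^2\le Cs\theta$. Distinct rows of $\Omega$ are at distance at least $c\theta\sqrt s$. Hence all but $C/\theta\le Cs/d_0$ rows of $\bar\Omega$ are at less than half this distance from the corresponding row of $\Omega$. For large $d_0$ every community contains such a row, and such rows from different communities have different centers. There are only $L_1$ centers, so all these rows are labeled correctly after renaming. The columns are treated in the same way.

Each estimated block has at least $cs^2$ entries. On it, the average of $\hat\Omega-\Omega$ is at most $C\sqrt{s\theta}/s\le C\theta/\sqrt{d_0}$ in absolute value, and the average of $\Omega$ is within $C\theta/d_0$ of the entry of $G$. Rounding adds at most $\delta\theta/2$, and clipping does not increase the error. Now take $d_0$ large.
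\end{proof}

From now on, estimated communities carry the names given by Lemma~\ref{lem:seed}.

\subsection{Code Lengths}
\begin{lemma}\label{lem:code}
\leavevmode
\begin{enumerate}
\item[(i)] Suppose that $K_0$ vectors of nonnegative integers have known lengths totaling at most $d$, and sums totaling at most $T$. Sending them costs
\[
O\Big(K_0+\min\{d,T\}\log\Big(2+\frac{\max\{d,T\}}{\min\{d,T\}}\Big)\Big)\ \text{bits}.
\]
\item[(ii)] Let $R,J$ be fixed sets with $\nu=|R|\theta\ge1$ and $|J|\to\infty$, and let $R$ meet at most $K_0$ servers. With high probability, for every labeling of $R$, the integers sent in gathering $(R,J)$ sum to $O(|J|\min\{\nu,K_0\})$, and the cost is $O(K_0+|J|\nu\log(1+K_0/\nu))$.
\end{enumerate}
\end{lemma}

\begin{proof}
A vector of length $d_k$ and sum $T_k$ takes $O(1+\log\binom{d_k+T_k}{T_k})$ bits, including a self-delimiting code for $T_k$. Part (i) follows from
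\[
\sum_k\log\binom{d_k+T_k}{T_k}\le\log\binom{d+T}{T}\le d\log(1+T/d)+T\log(1+d/T).
\]
In (ii), the integers sum to at most $\sum_kh_k^{-1}\sum_{i\in R\cap\cL_k,\,j\in J}B(i,j)$. This is a sum of independent $[0,1]$-valued variables with mean at most $|J|\min\{\nu,K_0/\delta\}$. Apply (i) with $d=L_1K_0|J|$, and note that $\min\{\nu,K_0\}\log(2+K_0/\nu)\asymp\nu\log(1+K_0/\nu)$.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $C_1=\max\{5/\sigma,\,5L_1L_2+1\}$ and $m\ge\log^3N$. Let $w\in[\log^{-2}N,1]$, and let $Y_1,\dots,Y_m\ge0$ be independent with $\E Y_j\le1+w$. Outside an event of probability $4N^{-3}$, the following holds. If the receiver's list contains a $Q$ with $Q_j(y(j))^{-\sigma}\le Y_j$ for all $j$, then \textsc{Transfer} delivers $y$ with $O(mw)$ bits in $O(\log\log N)$ rounds.
\end{lemma}

\begin{proof}
Each block has at most $N^{2C_1}$ candidate strings. They can be listed in polynomial time by depth-first search, since extending a string does not increase its probability. There are at most $3m$ blocks over all values of $\ell$, so a false match has probability at most $3N^{-3}$.

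Take the power of two $\ell$ in $(\log N/(2w),\log N/w]$. On a block of length at most $\ell$, we have $\E\prod_jY_j\le N$. Hence $\prod_jY_j\le N^5$ on all such blocks, except with probability $N^{-3}$. Every block of $y$ then has $Q$-probability at least $N^{-5/\sigma}$, so the procedure stops no later than this value of $\ell$. The costs of the successive steps grow geometrically, and their sum is $O(m\ell^{-1}\log N)=O(mw)$.
\end{proof}

\section{Exact Recovery for Arbitrary Partitions}\label{sec:pf1}

\subsection{Proof of Theorem~\ref{thm:any}}
{\bf Step 1: Preliminary labels.}
With high probability $R_0,J_0,J_1$ are mixed and the seed satisfies Lemma~\ref{lem:seed}. Condition on these sets and on $B(R_0,J_0)$. By Lemma~\ref{lem:class}, the events $\cE_{R_0,j}(0)$, $j\in J_1$, have probability at most $L_2e^{-cd_0}\le\delta/2$, and they are independent. So round 2 makes at most $\delta m_1$ errors with high probability.

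{\bf Step 2: Rows outside the seed.}
If $m_1=m-s$, then $I_{J_1}=(1-o(1))I_1$ by \eqref{eq:lip} and \eqref{eq:deg}. Otherwise $I_{J_1}\ge cA\log N$. In both cases $I_{J_1}\ge(1+\varepsilon/2)\log n$. The labels of $J_1$ were computed from the rows of $R_0$ alone, so they are independent of the other rows. By Lemma~\ref{lem:class}, each row outside $R_0$ is misclassified with probability at most $L_1n^{-1-\varepsilon/4}$ when $\delta$ is small. Thus round 3 makes no error with high probability.

{\bf Step 3: Columns and remaining rows.}
The $\lceil\beta K\rceil$ servers with the most rows labeled $a$ hold at least $\beta n_a'$ of them, so $R_1$ exists. When round 3 is correct, $R_1$ equals a mixed set determined by $z_1$ and $R_0$, and $|R_1|\asymp\beta n$. If $\beta=1$, then $I_{R_1}=(1-o(1))I_2$. Otherwise $I_{R_1}\ge cA\log N$. Hence $I_{R_1}\ge(1+\varepsilon/2)\log m$. Apply Lemma~\ref{lem:class} to this set with its true labels, and take a union bound over the columns. It follows that $\hat z_2=z_2$ with high probability. The same lemma, applied to $J_1$ with its true labels, shows that round 5 makes no error with high probability.

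{\bf Step 4: Cost.}
All bounds in this step hold with high probability. The seed has at most $2s^2\theta$ edges. By Lemma~\ref{lem:code}(i) and \eqref{eq:deg}, it costs
\[
O\big(K+s^2\theta\log(2/\theta)\big)=O\big(K+\theta^{-1}\log(2/\theta)+\log N\big)=O(n).
\]
The row labels, the set $R_1$, the copies of $\hat G$ and the rounded class sizes cost $O(n+K)=O(n)$.

The active sets have total size at most $m_1\min\{K,2n\theta\}$. Also, $\nu\log(1+K/\nu)$ increases with $\nu$, and $s\theta\le n\theta$. By Lemma~\ref{lem:code}, the active sets, their labels, and the counts of round 2 therefore cost
\[
O\big(K+m_1n\theta\log\{1+K/(n\theta)\}\big).
\]
This is $O(Km)$. It is also $O(n+n\log N\log\{1+K/(n\theta)\})$, because $m_1\theta=O(\log N)$.

The set $R_1$ meets at most $\min\{K,L_1(1+\beta K)\}$ servers, and $|R_1|\theta\asymp\beta n\theta\le A\log N$. By Lemma~\ref{lem:code}(ii), the counts of round 4 cost $O(Km)$, and also $O(N+m\log N\log\{1+K/(n\theta)\})$. Adding the terms proves the theorem. \hfill$\square$

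\subsection{Proof of Corollary~\ref{cor:wang}}
The flipped matrix follows a block model with $G'=\theta/4+(1-\theta/2)G$. The entries of $G'$ lie between $\theta/4$ and $\min\{5\theta/4,3/4\}$, and differences between entries shrink by a factor of at most two. Thus Assumption~\ref{as:model} holds with $\theta'=\min\{1,5\theta/4\}$ and $\rho'=\rho/5$. Lemma~\ref{lem:tail}(i) gives $\min\{I_1,I_2\}\ge c\min\{n,m\}\theta\ge2\log N$. Apply Theorem~\ref{thm:any} with these parameters. \hfill$\square$

\section{Optimal Communication: Upper Bound}\label{sec:pfup}
We first describe the typical labels under Assumption~\ref{as:bal}. With high probability, every community size is $1+o(1)$ times its mean. If $\mu\ge1$, then $n/K\ge1/\theta\ge\log^2N$. Hoeffding's inequality and a union bound then give two more properties with high probability. Each community makes up at least a fraction $\rho$ of each half of each server, and the community sizes on each server are within $C\sqrt{(n/K)\log N}$ of $\pi_1(a)n/K$. Call labels with these properties \emph{typical}. Since $\theta\log N\le1/\log N$, inequality \eqref{eq:lip} gives, for typical labels and $\mu\ge1$,
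\begin{equation}\label{eq:local}
\big|I_{\cL_k}(b,b')-I(b,b';n\pi_1)/K\big|\le C\sqrt{\mu/\log N}\qquad\text{for all }k,b,b'.
\end{equation}
Note also that $\lambda\asymp\mu$ and $N\asymp m$.

\subsection{Proof of Theorem~\ref{thm:main}(i)}
Condition on typical labels. If $\mu<\mu_0$, then $\log(1+1/\mu)=O(\Phi(\lambda))$ and $\Phi(\lambda)\log m\to\infty$. The claim then follows from Theorem~\ref{thm:any}, with $\varepsilon/2$ in place of $\varepsilon$. So let $\mu\ge\mu_0$, and put
\[
\lambda_*=\min_kI_{\cL_k},\qquad\omega_*=\lambda_*^{-1/2}e^{-\lambda_*}+\log^{-2}N .
\]
By \eqref{eq:local}, $\lambda_*=(1+o(1))\lambda$. For the set $R$ in step 6 of the algorithm,
\begin{equation}\label{eq:comm}
\min\{K'\lambda_*,\,I_R\}\ge(1+\varepsilon/2)\log m .
\end{equation}
Indeed, both quantities are $(1+o(1))I_2$ if $K'=K$, and both are at least $cA\log N$ otherwise.

{\bf Step 1: Row labels.}
The seed satisfies Lemma~\ref{lem:seed} with high probability. Given the seed, the rows outside $R_0$ are misclassified from $J_0$ independently, each with probability at most $L_1e^{-cd_0}\le\delta/8$. Moreover $s\le2d_0/\theta\le\delta|\cL_1|/12$ for large $\mu_0$. Since $|\cL_k|\ge\log^2N$, Hoeffding's inequality shows that, with high probability, every server makes at most $\delta|\cL_k|/3$ errors. Each half then has an error fraction of at most $\delta$.

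Now condition on all columns in $J_0$. A given half misclassifies the other columns independently, each with probability at most $L_2e^{-c\mu}\le\delta/2$. With high probability, all $2K$ resulting labelings have an error fraction of at most $\delta$. Each of them is independent of the entries of the opposite half outside $J_0$. As $I_{[m]\setminus J_0}=(1+o(1))I_1$, Lemma~\ref{lem:class} and a union bound over the rows give $\hat z_1=z_1$ with high probability.

Relaying the seed costs $O(Ks)=O(n/\mu)$ bits. The product of the servers' multinomial coefficients is at most the global one, and $K\log N\le n\theta\log N=o(n)$. Hence the row labels cost at most $nH_2(\pi_1)+o(n)$ bits.

{\bf Step 2: The vote.}
Write $\cE_{kj}(t)$ for $\cE_{\cL_k,j}(t)$, defined with the true row labels. Events with different pairs $(k,j)$ are independent. Below, their probabilities are computed given the labels only. Their consequences for the algorithm are used on the event that $\hat G$ is accurate and $\hat z_1=z_1$. For $\delta$ small relative to $\xi$, and $\mu_0$ large, Lemma~\ref{lem:class} gives
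\begin{equation}\label{eq:three}
\begin{gathered}
\Prob(\cE_{kj}(0))\le e^{-\lambda_*/2},\\
\Prob(\cE_{kj}(\xi\mu))\le e^{-(1+c\xi)\lambda_*},\qquad
\Prob(\cE_{kj}(-\xi\mu))\le e^{-(1-C\xi)\lambda_*}.
\end{gathered}
\end{equation}
Let $\cE_j$ be the event that $\cE_{kj}(0)$ occurs for at least $q/2$ of the indices $k\le q$. Outside $\cE_j$ we have $\tilde z(j)=z_2(j)$. Either $q=10$, or $q=K'$ and \eqref{eq:comm} applies. Therefore
\[
\Prob(\cE_j)\le2^qe^{-q\lambda_*/4}\le e^{-q\lambda_*/5}\le p:=e^{-2\lambda_*}+m^{-1/5}.
\]

For the cost of the vote, let $\eta$ be the least power of two that is at least $e^{-\lambda_*/4}+\log^{-2}N$. For the transfer of $y_k$, take
\[
Y_j=(1-\eta)^{-\sigma}+(L_2/\eta)^\sigma\,\mathbf 1\{\cE_{1j}(0)\cup\cE_{kj}(0)\}.
\]
The indicator has mean at most $2\eta^2$, so $\E Y_j\le1+C\eta$. By Lemma~\ref{lem:transfer}, each transfer succeeds and costs $O(m\eta)$. With high probability $y_1$ has at most $\eta m$ errors, so by continuity of the entropy it costs at most $mH_2(\pi_2)+o(m)+O(m\sqrt\eta)$. The vote thus costs at most $mH_2(\pi_2)+o(m)+O(m/\mu)$.

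{\bf Step 3: Distributing $\tilde z$.}
Fix $k\le K'$. In \eqref{eq:list2}, take the power of two $\eta\in[\omega_*,2\omega_*)$ and the grid point $G^\circ$ nearest to $G$. By \eqref{eq:deg}, $P^\circ_b(x)/P_b^{\cL_k}(x)=1+O(N^{-3})$ uniformly in $x$. Let $\Lambda_{jb}$ be the log-likelihood ratio of $b$ against $z_2(j)$ for column $j$ on this server. Then
\[
Q_j(\tilde z(j))^{-\sigma}\le Y_j:=(1-2\eta)^{-\sigma}\Big(1+\sum_{b\ne z_2(j)}e^{\Lambda_{jb}}\Big)^{\sigma}+(L_2/\eta)^\sigma\,\mathbf 1\{\cE_j\}.
\]
The $Y_j$ are independent, because $Y_j$ depends only on column $j$ of $B$. The function $(1+x)^\sigma-1$ is subadditive and at most $\min\{x,x^\sigma\}$. Lemma~\ref{lem:tail}(iii) and the bound $p\le C\omega_*^{3/2}$ therefore give
\[
\E Y_j\le(1+C\eta)(1+C\omega_*)+Cp\,\omega_*^{-1/2}\le1+C\omega_* .
\]
By Lemma~\ref{lem:transfer}, with high probability all $K'$ transfers succeed, at a total cost of $O(K'm\omega_*)$.

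{\bf Step 4: Verification is exact.}
Suppose that $\tilde z(j)\ne z_2(j)$ and that server $k$ raises no alarm on $j$. Then $S_{\tilde z(j)}(j)-S_{z_2(j)}(j)>-\xi\mu$, so $\cE_{kj}(-\xi\mu)$ occurs. A wrongly labeled column can therefore avoid $W$ only if more than $(1-\xi)K'$ of these events occur. By \eqref{eq:comm} and \eqref{eq:three}, this has probability at most
\[
2^{K'}\exp\{-(1-\xi)(1-C\xi)K'\lambda_*\}\le\exp\{-(1-C\xi-C/\mu_0)K'\lambda_*\}\le m^{-1-\varepsilon/4}.
\]
So with high probability $W$ contains every error of $\tilde z$. By Lemma~\ref{lem:class} and \eqref{eq:comm}, with high probability none of the events $\cE_{R,j}(0)$, $j\in[m]$, occurs. Every column in $W$ is then classified correctly, and $\hat z_2=z_2$.

{\bf Step 5: Verification is cheap.}
Outside $\cE_j$, an alarm by server $k$ on column $j$ implies $\cE_{kj}(\xi\mu)$. For a given $j$, at least $\xi K'$ of these events occur with probability at most $2^{K'}e^{-\xi K'\lambda_*}\le m^{-\xi/2}$. Put
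\[
p'=e^{-(1+c\xi)\lambda_*}+p+m^{-\xi/2}.
\]
With high probability there are at most $4K'mp'$ alarms, and $|W|\le4mp'$. The vectors sent in gathering $(R,W)$ have total length $O(K'mp')$. Their sum is at most the sum for $(R,[m])$, which is $O(K'm)$ by Lemma~\ref{lem:code}(ii). By Lemma~\ref{lem:code}(i), the alarms, the copies of $W$ and the counts together cost $O(K'mp'\log(1/p'))$. This is $O(K'm\omega_*)$, since $x\log(1/x)$ is subadditive and each term of $p'$ contributes $O(\omega_*)$.

{\bf Step 6: Total cost.}
If $\mu\le\log N$, then $K'=O(\log N/\mu)$, and $\lambda_*=\lambda+O(1)$ by \eqref{eq:local}. Hence $K'\omega_*=O(\Phi(\lambda)\log m)+o(1)$. If $\mu>\log N$, then $K'=O(1)$ and $\omega_*=o(1)$. In both cases the total cost is at most
\[
\mathsf H+o(m)+O\big(m/\mu+m\Phi(\lambda)\log m\big).
\]
This proves both cost bounds, because $\Phi(\lambda)\log m\to0$ forces $\mu\to\infty$. The transfers within each step run in parallel, so there are $O(\log\log N)$ rounds. \hfill$\square$

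\section{Optimal Communication: Lower Bound}\label{sec:pflow}

\subsection{An Inequality for One Server and One Column}
For a measure $P$ on a finite set, write $P(f)=\sum_xP(x)f(x)$. We use two standard facts about probability measures. The first is $\KL(P'\|P)\ge\|\sqrt{P'}-\sqrt P\|_2^2$. The second is the Donsker--Varadhan inequality $P'(h)\le\KL(P'\|P)+\log P(e^h)$.

In the next lemma, the left side will be the evidence that one transcript gives about a column label, and $\cC$ will be the information spent on it.

\begin{lemma}\label{lem:key}
Let $R$ be a nonempty set of rows, $\nu=|R|\theta$, and $b_0\ne b_1$. Put $P_u=P^R_{b_u}$ for $u=0,1$, and $\kappa=\min\{P_0,P_1\}$. If $\nu\le\nu_0$, let $\Psi=\log(2+1/\nu)$. If $\nu>\nu_0$, assume that $R$ is mixed, and let $\Psi=I^{-3/2}e^{-I}$ with $I=I_R(b_0,b_1)$.

Let $f\ge0$ be a nonzero function on $\{0,1\}^R$, and let $g_0,g_1\ge0$. Define $F_u=P_u(f)$, $\Ent_uf=P_u(f\log(f/F_u))$, and
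\[
\cC(f,g)=g_0\Ent_0f+g_1\Ent_1f+(\sqrt{g_0}-\sqrt{g_1})^2\kappa(f).
\]
Then
\[
(g_0F_0-g_1F_1)\log\frac{F_0}{F_1}\le\frac C\Psi\,\cC(f,g).
\]
\end{lemma}

\begin{proof}
By symmetry, assume $F_0\ge F_1$. If $g_0=0$, the left side is at most zero. Otherwise, by homogeneity, assume $F_0=g_0=1$. Write $\cC=\cC(f,g)$, $\Lambda=\log(P_1/P_0)$, and
\[
y=-\log F_1\ge0,\quad\bar y=\min\{y,1\},\quad\zeta=\max\{1-g_1,0\},\quad D=\Ent_0f,\quad\omega=\kappa(1).
\]
Then $P'=fP_0$ is a probability measure with $\KL(P'\|P_0)=D\le\cC$. The left side equals
\begin{equation}\label{eq:lhs}
y\{(1-e^{-y})+(1-g_1)e^{-y}\}\le y(\bar y+\zeta).
\end{equation}
Since $F_1=P'(e^\Lambda)$, Jensen's inequality and the Donsker--Varadhan inequality give, for every $T>0$,
\begin{equation}\label{eq:dv}
y\le P'(-\Lambda)\le T^{-1}\{D+\log P_0(e^{-T\Lambda})\}.
\end{equation}

{\bf Step 1: Bounds from the overlap of $P_0$ and $P_1$.}
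We have $\Ent_uf\ge P_u((\sqrt f-\sqrt{F_u})^2)\ge\kappa((\sqrt f-\sqrt{F_u})^2)$. Integrating $1\le2f+2(\sqrt f-1)^2$ against $\kappa$ gives $\omega\le2\kappa(f)+2D$. Since $\zeta^2\le\min\{1,4(1-\sqrt{g_1})^2\}$, it follows that $\omega\zeta^2\le8\cC$.

Similarly, $\omega(1-\sqrt{F_1})^2\le2D+2\Ent_1f$, and $1-\sqrt{F_1}\ge\bar y/3$. If $g_1\ge1/2$, this gives $\omega\bar y^2\le36\cC$. If $g_1<1/2$, then $\bar y\le2\zeta$. In all cases,
\begin{equation}\label{eq:overlap}
\omega\zeta^2\le8\cC,\qquad\omega\bar y^2\le36\cC .
\end{equation}

{\bf Step 2: The case $\nu>\nu_0$.}
By \eqref{eq:mgf} and \eqref{eq:dv} with $T=1$, we have $y\le D+C\nu$. Since $y=\max\{y,1\}\,\bar y$, inequality \eqref{eq:overlap} gives
\[
y(\bar y+\zeta)\le(1+D+C\nu)\,\bar y(\bar y+\zeta)\le2D+C\nu\cC/\omega\le C\nu\cC/\omega .
\]
By Lemma~\ref{lem:tail}, $\nu\le CI$ and $\omega\ge cI^{-1/2}e^{-I}$. Together with \eqref{eq:lhs}, this proves the claim.

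{\bf Step 3: The case $\nu\le\nu_0$.}
We first show that
\begin{equation}\label{eq:bern}
y\le C(D+\sqrt D)/\Psi .
\end{equation}
Expanding $f-1=(\sqrt f-1)^2+2(\sqrt f-1)$ and using the Cauchy--Schwarz inequality, we get
\[
1-F_1=P_0\big((1-e^\Lambda)(f-1)\big)\le D+2\sqrt{D\,P_0((1-e^\Lambda)^2)}\le D+C\sqrt{\nu D}.
\]
The last step uses \eqref{eq:mgf} with $t=2$. Suppose that $D\le c_0\nu$, where $c_0$ is a small constant. Then $1-F_1\le C\sqrt{\nu D}\le1/2$, so $y\le2(1-F_1)\le C\sqrt{\nu D}$. This implies \eqref{eq:bern}, because $\Psi\sqrt\nu\le C$.

Suppose instead that $D>c_0\nu$, and take $T=\Psi/(2C_0)$. By \eqref{eq:mgf},
\[
\log P_0(e^{-T\Lambda})\le\nu\Psi/2+\nu\sqrt{2+1/\nu}\le C\sqrt\nu\le C\sqrt D .
\]
Now \eqref{eq:dv} gives \eqref{eq:bern}.

If $D\ge1$, then \eqref{eq:bern} gives $y\bar y\le y\le CD/\Psi$. If $D<1$, it gives $y\bar y\le y^2\le CD/\Psi^2\le CD/\Psi$. It also gives $y\zeta\le C(D+\zeta^2)/\Psi$. Finally, $\omega$ is at least the mass that $\kappa$ puts on the zero vector, so $\omega\ge e^{-C\nu_0}$. Hence $\zeta^2\le C\cC$ by \eqref{eq:overlap}, and \eqref{eq:lhs} completes the proof.
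\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(ii)}
Let the center stop, with an arbitrary output, whenever the cost would exceed $M$. The success probability is still at least $1/2$. Mutual information $\MI$ and entropy $H$ are measured in nats.

{\bf Step 1: The entropy bound.}
Fix the coins so that the success probability remains at least $1/2$. The output is determined by the string of answers. These strings form a prefix-free set and have length at most $M$, so there are at most $2^M$ outputs. Each output is correct for at most $L_1!L_2!$ pairs $(z_1,z_2)$. By the law of large numbers, with high probability the true pair has probability at most $2^{-(1-o(1))\mathsf H}$. Hence $1/2-o(1)\le L_1!L_2!\,2^{M-(1-o(1))\mathsf H}$, and
\begin{equation}\label{eq:ent}
M\ge(1-o(1))\mathsf H\ge cN\ge cK .
\end{equation}
If $\mu>\log N$, then $\Phi(\lambda)\log m=o(1)$ and the proof is complete. Assume from now on that $\mu\le\log N$.

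{\bf Step 2: Reduction to independent fair bits.}
Let $b_0,b_1$ attain the minimum that defines $I_2$. Generate the column labels as follows. Each column is independently \emph{free} with probability $2\rho$, and its label is then uniform on $\{b_0,b_1\}$. Otherwise its label is $b$ with probability $(\pi_2(b)-\rho\mathbf 1\{b\in\{b_0,b_1\}\})/(1-2\rho)$. With high probability, $z_1$ is typical, there are $m_0\ge\rho m$ free columns, and some nonfree column has label $b_0$.

By averaging, we can fix $z_1$, the free set, and the labels and entries of all nonfree columns, so that these three properties hold and the success probability is at least $1/3$. Number the free columns $1,\dots,m_0$, and write their labels as $b_{U_j}$. Then $U$ is uniform on $\{0,1\}^{m_0}$. Let $x_{kj}$ be free column $j$ on server $k$, and let $x_k=(x_{kj})_j$. Given $U$, the $x_{kj}$ are independent with laws $P^{\cL_k}_{b_{U_j}}$. Comparing the output labels with that of a nonfree column of label $b_0$ gives an estimate $\hat U$. It is a function of the full transcript $\Pi$, and $\Prob(\hat U=U)\ge1/3$.

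For every server, $|\cL_k|\theta\in[\mu/2,2\mu]$. If this number exceeds $\nu_0$, then $\mu\ge1$, the set $\cL_k$ is mixed, and $|I_{\cL_k}(b_0,b_1)-\lambda|\le C$ by \eqref{eq:local}. So in either case Lemma~\ref{lem:key} applies to $R=\cL_k$, with $\Psi\ge c\Phi(\lambda)$.

{\bf Step 3: Exact recovery needs a large divergence.}
Let $\mathsf P_u$ be the law of $\Pi$ given $U=u$, and let $u^j$ be $u$ with bit $j$ flipped. Draw $j$ and $u$ uniformly and independently. If $\Pi\sim\mathsf P_u$, the event $\{\hat U=u\}$ has probability at least $1/3$. If $\Pi\sim\mathsf P_{u^j}$, it has probability at most $1/m_0$. Indeed, $j$ is then independent of $(u^j,\Pi)$, and $\hat U$ differs from $u^j$ in exactly the coordinate $j$ for at most one value of $j$. By the data processing inequality,
\begin{equation}\label{eq:need}
\sum_{j=1}^{m_0}\E\,\KL(\mathsf P_U\|\mathsf P_{U^j})\ge m_0\Big(\frac13\log m_0-\log2\Big)\ge cm\log m .
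\end{equation}

{\bf Step 4: Splitting the divergence over the servers.}
For a history $w_k$ of link $k$, let $\cA_k(w_k)$ be the set of inputs $x_k$ for which server $k$ gives the answers recorded in $w_k$. If a transcript $w$ is consistent with the center's rule and has link histories $w_1,\dots,w_K$, then
\begin{equation}\label{eq:rect}
\{\Pi=w\}=\bigcap_k\{x_k\in\cA_k(w_k)\}.
\end{equation}
Define $V_{kj}=(\Pi_k,x_{k,<j},U_{>j})$. For a possible value $v=(w_k,x_{k,<j},u_{>j})$ and $u\in\{0,1\}$, put
\[
f_v(x)=\Prob\big(x_k\in\cA_k(w_k)\mid x_{k,<j},\ x_{kj}=x,\ U_{>j}=u_{>j}\big),\qquad
F_v(u)=P^{\cL_k}_{b_u}(f_v).
\]
Both values of $F_v$ are positive, since the column laws have full support.

By \eqref{eq:rect}, the conditional probability of the observed transcript, given $U$ and the first $j-1$ free columns on all servers, is $\prod_kF_{V_{kj}}(U_j)$. Flipping $U_j$ does not change the law of those columns. Revealing them can only increase the divergence, so
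\begin{equation}\label{eq:split}
\E\,\KL(\mathsf P_U\|\mathsf P_{U^j})\le\sum_k\Delta_{kj},\qquad
\Delta_{kj}:=\E\log\frac{F_{V_{kj}}(U_j)}{F_{V_{kj}}(1-U_j)} .
\end{equation}

{\bf Step 5: Bounding one term by information.}
By \eqref{eq:rect}, the event $\{\Pi_k=w_k\}$ is the intersection of $\{x_k\in\cA_k(w_k)\}$ with an event that depends only on the other servers' inputs. Given $U_{\ge j}$ and $x_{k,\le j}$, those inputs are independent of $x_{k,>j}$, and their law does not depend on $x_{kj}$. Hence there are numbers $g_v(u)\ge0$ such that
\[
W_{u,x}(v):=\Prob(V_{kj}=v\mid U_j=u,\ x_{kj}=x)=f_v(x)g_v(u).
\]
Use the notation of Lemma~\ref{lem:key} with $R=\cL_k$. We have $\Prob(U_j=u,V_{kj}=v)=g_v(u)F_v(u)/2$, and given this event $x_{kj}$ has law $f_vP_u/F_v(u)$. Therefore
\begin{align*}
\Delta_{kj}&=\frac12\sum_v\{g_v(0)F_v(0)-g_v(1)F_v(1)\}\log\frac{F_v(0)}{F_v(1)},\\
\MI(x_{kj};V_{kj}\mid U_j)&=\frac12\sum_v\{g_v(0)\Ent_0f_v+g_v(1)\Ent_1f_v\}.
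\end{align*}
Let $W_x$ be the law of $V_{kj}$ given $x_{kj}=x$. Then
\begin{align*}
\MI(U_j;V_{kj}\mid x_{kj})&=\frac12\sum_{u,x}P_u(x)\KL(W_{u,x}\|W_x)
\ge\frac14\sum_x\kappa(x)\big\|\sqrt{W_{0,x}}-\sqrt{W_{1,x}}\big\|_2^2\\
&=\frac14\sum_v\big(\sqrt{g_v(0)}-\sqrt{g_v(1)}\big)^2\kappa(f_v).
\end{align*}
Summing Lemma~\ref{lem:key} over $v$ now gives
\begin{equation}\label{eq:single}
\Delta_{kj}\le\frac{C}{\Phi(\lambda)}\big\{\MI(x_{kj};V_{kj}\mid U_j)+\MI(U_j;V_{kj}\mid x_{kj})\big\}.
\end{equation}

{\bf Step 6: Bounding information by communication.}
The pairs $(U_j,x_{kj})$ are independent over $j$. It follows that
\begin{align*}
\MI(x_{kj};V_{kj}\mid U_j)&=\MI(x_{kj};\Pi_k\mid x_{k,<j},U_{\ge j})\le\MI(x_{kj};\Pi_k\mid x_{k,<j},U),\\
\MI(U_j;V_{kj}\mid x_{kj})&=\MI(U_j;\Pi_k\mid x_{k,\le j},U_{>j})\le\MI(U_j;\Pi_k\mid x_k,U_{>j}).
\end{align*}
In each inequality, the added conditioning variable is conditionally independent of the first argument. By the chain rule, the right sides sum over $j$ to $\MI(x_k;\Pi_k\mid U)$ and $\MI(U;\Pi_k\mid x_k)$. Each of these is at most $H(\Pi_k)$.

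The history $\Pi_k$ is a word over four letters, which record the direction and value of each bit. Adding an end marker gives a prefix-free code over five letters, so $H(\Pi_k)\le(\E|\Pi_k|+1)\log5$. By \eqref{eq:ent}, $\sum_kH(\Pi_k)\le(M+K)\log5\le CM$. Combining this with \eqref{eq:need}, \eqref{eq:split} and \eqref{eq:single}, we obtain
\[
cm\log m\le\sum_{k,j}\Delta_{kj}\le\frac{C}{\Phi(\lambda)}\sum_kH(\Pi_k)\le\frac{CM}{\Phi(\lambda)} .
\]
Together with \eqref{eq:ent}, this proves $M\ge cm\{1+\Phi(\lambda)\log m\}$. \hfill$\square$

\end{document}
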